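\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{borell}{Borell's theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}

\begin{document}

\title{A short proof of Gr\"unbaum's inequality with equality cases\\ for $s$-concave probability measures, $s>-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $\mu$ is an $s$-concave probability measure on $\R^n$ and $s>-1$, then each closed half-space whose boundary contains the barycenter has measure at least $(1+s)^{-1/s}$. Fradelizi, Langharst, Liu, Mar\'in Sola and Tang determined the extremal measures. They used Dubuc's theorem on equality in the Borell--Brascamp--Lieb inequality, followed by separate arguments for $s>0$, $s=0$ and $s<0$.

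We prove their characterization, with the origin normalized and the formula for $s<0$ corrected, by one short argument for all $s>-1$. It consists of differentiating an inequality between quantile functions at a point of equality, and it quotes no equality case of any Brunn--Minkowski-type inequality. We also prove their Gaussian Gr\"unbaum theorem for convex sets without the equality case of Ehrhard's inequality.
\end{abstract}

\tableofcontents

\bigskip
\noindent{\small Keywords: Gr\"unbaum's inequality, $s$-concave measure, equality cases, quantile function, Gaussian measure.}

\section{Introduction}

Gr\"unbaum \cite{Gru} proved that a hyperplane through the barycenter of a convex body in $\R^n$ leaves at least the fraction $(n/(n+1))^n$ of the volume on either side. Cones cut parallel to their base attain this bound. The inequality was extended to log-concave measures by L.~Lov\'asz and S.~Vempala \cite{LV}, to $s$-concave measures with $s>0$ by S.~Myroshnychenko, M.~Stephen and N.~Zhang \cite{MSZ}, and to all $s>-1$ by V.-E.~Brunel, S.~Ohta and J.~Serres \cite{BOS}. The extremal measures in this whole range were then found by M.~Fradelizi, D.~Langharst, J.~Liu, F.~Mar\'in Sola and S.~Tang \cite[Theorem 1.4]{FLLMT}. Our purpose is to give a short proof of their theorem.

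We first fix the terminology. For $a,b>0$ and $\lambda\in(0,1)$, let
\[
M_s^{(\lambda)}(a,b)=\big((1-\lambda)a^s+\lambda b^s\big)^{1/s},
\]
read as $a^{1-\lambda}b^\lambda$ for $s=0$ and as $\max\{a,b\}$ for $s=\infty$. A Borel probability measure $\mu$ on $\R^n$ is \emph{$s$-concave} if
\begin{equation}\label{eq:sconcave}
\mu((1-\lambda)A+\lambda B)\geq M_s^{(\lambda)}(\mu(A),\mu(B))
\end{equation}
for all $\lambda\in(0,1)$ and all Borel sets $A,B$ of positive measure. A function $\psi\geq0$ is \emph{$p$-concave} if $\psi((1-\lambda)x+\lambda y)\geq M_p^{(\lambda)}(\psi(x),\psi(y))$ whenever $\psi(x)\psi(y)>0$ and $\lambda\in(0,1)$. Such a function is continuous in the interior of the convex set $\{\psi>0\}$. The following classical result \cite{Bor} is needed already to state the theorem.

\begin{borell}
Let $\mu$ be an $s$-concave probability measure whose support has affine hull $E$ of dimension $d\geq1$. Then $s\leq 1/d$, and $\mu$ has a $p$-concave density $\psi$ with respect to the Lebesgue measure on $E$, where $p=s/(1-ds)$ and $p=\infty$ if $s=1/d$.
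\end{borell}

We write $g_\mu=\int x\,d\mu(x)$ for the barycenter of $\mu$ and $\chi_A$ for the characteristic function of a set $A$.

\begin{thm}\label{t:main}
Let $s\in(-1,\infty)$, let $\mu$ be an $s$-concave probability measure on $\R^n$, let $u\in\s^{n-1}$, and put $H^-=\{x:\langle x-g_\mu,u\rangle\leq0\}$. Then
\begin{equation}\label{eq:grunbaum}
\mu(H^-)\geq(1+s)^{-1/s},
\end{equation}
where the right-hand side means $1/e$ for $s=0$.

Suppose that $\mu$ is not a Dirac mass, let $E,d,\psi,p$ be as in Borell's theorem, and place the origin anywhere in the relative interior of the support of $\mu$. Then equality holds in \eqref{eq:grunbaum} if and only if there are $c>0$, $r_1\in\R$, a vector $v\in E$ with $\langle v,u\rangle=1$ and a $p$-concave function $w$ on $E\cap u^\perp$ with the following property. Setting
\[
\ell(r)=1+sc(r-r_1)\quad\text{and}\quad J=\{r\leq r_1:\ell(r)>0\},
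\]
one has, for almost all $(z,r)\in(E\cap u^\perp)\times\R$,
\begin{equation}\label{eq:density}
\psi(z+rv)=
\begin{cases}
\ell(r)^{1/p}\,w\big(z/\ell(r)\big), & r\in J,\ s\neq0,\\
e^{c(r-r_1)}\,w(z), & r\in J,\ s=0,\\
0, & r\notin J.
\end{cases}
\end{equation}
\end{thm}

Formula \eqref{eq:density} contains the three cases of \cite[Theorem 1.4]{FLLMT}.
\begin{enumerate}
\item If $s>0$, put $a=sc$ and $r_0=r_1-1/a$. Then $\ell(r)=1+a(r-r_1)$ and $J=(r_0,r_1]$. The support is a cone with apex $r_0v$. The values of $\psi$ on the null set $r=r_0$ are given in Remark~\ref{r:apex}.
\item If $s=0$, then $J=(-\infty,r_1]$, and the support is a half-cylinder with direction $-v$.
\item If $s<0$, put $\mathcal R=r_1+1/(|s|c)$. Then $\ell(r)=(\mathcal R-r)/(\mathcal R-r_1)$ and $J=(-\infty,r_1]$. The support is an unbounded cone with apex $\mathcal Rv$ from which the tip has been cut off.
\end{enumerate}

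\begin{rem}\label{r:statement}
Our statement departs from the one printed in \cite{FLLMT} in two places.

First, for $s<0$ the factor in front of $w$ appears there as $(1+a(r-r_1))_+^{1/p}$ with $a>0$, which is not integrable near $r_1-1/a$. It should be $(1+a(r_1-r))^{1/p}$, with $a=1/(\mathcal R-r_1)$.

Second, the origin is not specified there, and some restriction is necessary. The formula puts the apex on the line $\R v$, which meets $u^\perp$ only at the origin. It therefore misses the uniform measure on the triangle with vertices $(1,0)$, $(0,1)$, $(2,1)$, which is extremal for $s=1/2$ and $u=(0,1)$. Our proof uses only that $0\in E$ and $\ell(0)\neq0$. So the origin may in fact be any point of $E$ that is not at the level of the apex, and any point of $E$ when $s=0$.
\end{rem}

For the inequality \eqref{eq:grunbaum} we keep the argument of \cite{FLLMT}, a few lines based on Jensen's inequality. What we simplify is the equality case, which takes about twelve pages there \cite[Sections 4.2--4.6]{FLLMT}. That proof starts from S.~Dubuc's characterization of equality in the Borell--Brascamp--Lieb inequality \cite{Dub}, which yields homotheties of unknown ratios. The ratios and the density are then determined separately in the three cases, by limits involving recession functions when $s\leq0$.

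Here Proposition~\ref{p:homothety} produces the homotheties directly from \eqref{eq:sconcave}, together with their ratios and translation parts. Formula \eqref{eq:density} is then a change of variables. The only results quoted are Borell's theorem and the Cram\'er--Wold theorem \cite{CW}, which says that a probability measure on $\R^d$ is determined by its images under all linear functionals.

The existence of a homothety in Proposition~\ref{p:homothety} is known: E.~Milman and L.~Rotem \cite[Corollary 2.16]{MR} deduced it from Dubuc's theorem; see also \cite[Proposition 4.4]{FLLMT}. The ingredients of our proof also have a history. Cutting convex sets by parallel hyperplanes in equal proportions goes back to Brunn (see \cite{Mal}). Comparing derivatives of quantile functions and fixing the translation by barycenters is how the Kneser--S\"uss proof of the Brunn--Minkowski theorem treats equality \cite[Section 7.1]{Sch}. We obtain that comparison from a first-order condition, with no induction on the dimension. D.~Bucur and I.~Fragal\`a \cite{BF} used a version of the Cram\'er--Wold theorem to lift refinements of the Pr\'ekopa--Leindler inequality from the line to $\R^n$. Other approaches to such equality cases include D.~Klain's, by a first variation and projections \cite{Kla}, and, for $p=0$, that of J.~M.~Machado and J.~P.~G.~Ramos, which applies the equality case of the Brunn--Minkowski inequality to level sets \cite{MaR}.

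We also reprove the Gaussian theorem \cite[Theorem 1.3]{FLLMT}. Let $\gamma_n$ be the standard Gaussian measure, let $\Phi(r)=\gamma_1((-\infty,r])$, and let $I_\gamma=\Phi'\circ\Phi^{-1}$, with $I_\gamma(1)=0$.

\begin{thm}\label{t:gauss}
Let $K\subseteq\R^n$ be convex with non-empty interior, let $t=\gamma_n(K)$ and $g=\frac1t\int_Kx\,d\gamma_n(x)$, and let $H^-=\{x:\langle x-g,u\rangle\leq0\}$, where $u\in\s^{n-1}$. Then
\[
\gamma_n(K\cap H^-)\geq\Phi\left(-\frac{I_\gamma(t)}{t}\right).
\]
Equality holds if and only if the closure of $K$ is $\R^n$ or a half-space with outer normal $u$.
\end{thm}

As in \cite{FLLMT}, the proof uses Ehrhard's inequality. Its equality case, which is quoted there, is replaced by an elementary translation argument.

Section~\ref{s:one} contains two lemmas on the line, and Section~\ref{s:higher} contains Proposition~\ref{p:homothety}. Theorems~\ref{t:main} and~\ref{t:gauss} are proved in Sections~\ref{s:proof} and~\ref{s:gauss}, respectively.

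\section{One dimensional tools}\label{s:one}

Let $\nu$ be an atomless measure on $\R$ of total mass $t\in(0,\infty)$. We put $\Phi_\nu(r)=\nu((-\infty,r])$ and write $(r_0,r_1)$ for the possibly unbounded interval on which $0<\Phi_\nu<t$. The first lemma and its proof are due to \cite{FLLMT}. Applied to a marginal, it gives their Theorem 1.1; a decreasing $F$ is handled by changing its sign.

\begin{lem}\label{l:jensen}
Suppose that $g=\frac1t\int r\,d\nu(r)$ exists. Let $F:(0,t)\to\R$ be continuous, strictly increasing and integrable. If $F\circ\Phi_\nu$ is concave on $(r_0,r_1)$, then
\[
F(\Phi_\nu(g))\geq\frac1t\int_0^tF(\alpha)\,d\alpha,
\]
and equality holds exactly when $F\circ\Phi_\nu$ is affine on $(r_0,r_1)$.
\end{lem}

\begin{proof}
Let $L\geq F\circ\Phi_\nu$ be an affine function touching $F\circ\Phi_\nu$ at $g\in(r_0,r_1)$. Since $\Phi_\nu$ carries $\nu$ to the Lebesgue measure on $(0,t)$,
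\[
F(\Phi_\nu(g))-\frac1t\int_0^tF(\alpha)\,d\alpha=\frac1t\int(L-F\circ\Phi_\nu)\,d\nu\geq0.
\]
The set $\{L=F\circ\Phi_\nu\}$ is an interval. It has full $\nu$-measure exactly when it is all of $(r_0,r_1)$.
\end{proof}

\begin{lem}\label{l:quantile}
Let $\nu$ be an atomless $s$-concave probability measure on $\R$, with $s>-1$. Then $\Phi_\nu:(r_0,r_1)\to(0,1)$ has a $C^1$ inverse $q$, the \emph{quantile function} of $\nu$. The barycenter of $\nu$ exists and equals $\int_0^1q(\alpha)\,d\alpha$.
\end{lem}

\begin{proof}
By Borell's theorem, $\nu$ has a positive continuous density on $(r_0,r_1)$, which gives the first claim. For the second, we may decrease $s$ and assume $-1<s<0$. If $r_0=-\infty$, the decreasing convex function $\Phi_\nu^s$ grows at least linearly at $-\infty$, so $\Phi_\nu(r)=O(|r|^{1/s})$ is integrable there. The right tail is treated in the same way. Finally, $q$ carries the Lebesgue measure on $(0,1)$ to $\nu$.
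\end{proof}

\section{Homothety in higher dimensions}\label{s:higher}

Let $\mu$ be an $s$-concave probability measure with $s>-1$. For a closed convex set $A$ with $\mu(A)>0$, let $\mu_A=\mu(\,\cdot\cap A)/\mu(A)$. It is immediate from \eqref{eq:sconcave} that $\mu_A$ and its linear images are $s$-concave. A one dimensional image is either a Dirac mass or covered by Lemma~\ref{l:quantile}, so $\mu_A$ has a barycenter, which we denote by $g_A$.

\begin{prop}\label{p:homothety}
Let $s>-1$ and let $\mu$ be an absolutely continuous $s$-concave probability measure on $\R^d$. Let $\lambda\in(0,1)$, and let $A,B,C$ be closed convex sets of positive measure such that
\[
C\supseteq(1-\lambda)A+\lambda B\quad\text{and}\quad\mu(C)=M_s^{(\lambda)}(\mu(A),\mu(B)).
\]
Then $g_C=(1-\lambda)g_A+\lambda g_B$, and $\mu_C$ is the image of $\mu_B$ under the map
\[
x\mapsto g_C+m(x-g_B),\qquad m=\big(\mu(C)/\mu(B)\big)^s.
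\]
\end{prop}

\begin{proof}
Put $\omega=\lambda/m$. The hypothesis on $\mu(C)$ gives $\omega\in(0,1)$ and
\[
M_s^{(\lambda)}\big(\alpha\mu(A),\beta\mu(B)\big)=\mu(C)\,M_s^{(\omega)}(\alpha,\beta)\qquad\text{for all }\alpha,\beta>0.
\]
Fix $\theta\in\s^{d-1}$, and let $q_A,q_B,q_C$ be the quantile functions of the images of $\mu_A,\mu_B,\mu_C$ under $\langle\cdot,\theta\rangle$. They are $C^1$ by Lemma~\ref{l:quantile}.

Given $\alpha,\beta\in(0,1)$, cut $A$ by the hyperplane $\langle x,\theta\rangle=q_A(\alpha)$ and $B$ by the hyperplane $\langle x,\theta\rangle=q_B(\beta)$. Let $y=(1-\lambda)q_A(\alpha)+\lambda q_B(\beta)$. Applying \eqref{eq:sconcave} to the two lower pieces, and then to the two upper pieces, we get
\[
\mu_C\{x:\langle x,\theta\rangle\leq y\}\geq M_s^{(\omega)}(\alpha,\beta),\qquad
\mu_C\{x:\langle x,\theta\rangle\geq y\}\geq M_s^{(\omega)}(1-\alpha,1-\beta).
\]
The first bound says that
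\begin{equation}\label{eq:key}
q_C\big(M_s^{(\omega)}(\alpha,\beta)\big)\leq(1-\lambda)q_A(\alpha)+\lambda q_B(\beta).
\end{equation}
When $\beta=\alpha$, the second bound says that $y\leq q_C(\alpha)$. Hence \emph{equality holds in \eqref{eq:key} when $\beta=\alpha$}.

Integrating this equality over $\alpha\in(0,1)$ gives $\langle g_C,\theta\rangle=\langle(1-\lambda)g_A+\lambda g_B,\theta\rangle$, and the first claim follows. Moreover, the two sides of \eqref{eq:key} touch at $\beta=\alpha$, so their derivatives in $\beta$ agree there:
\[
\omega\,q_C'(\alpha)=\lambda\,q_B'(\alpha),\qquad\text{that is,}\qquad q_C'=m\,q_B'.
\]
Thus $q_C-mq_B$ is constant, and integration over $(0,1)$ shows that the constant is $\langle g_C-mg_B,\theta\rangle$. Therefore $\mu_C$ and the image of $\mu_B$ under $x\mapsto g_C+m(x-g_B)$ have the same marginal in every direction $\theta$. By the Cram\'er--Wold theorem they are equal.
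\end{proof}

\section{The proof of Theorem~\ref{t:main}}\label{s:proof}

\subsection{The inequality in Theorem~\ref{t:main}}

The inequality is invariant under translations, so we take the origin in the relative interior of the support throughout. Then $E$ is a linear subspace. If $E\subseteq u^\perp$, then $\mu(H^-)=1$, the inequality is strict, and no vector $v$ as in the statement exists. So the theorem holds in this case.

Assume from now on that $E\not\subseteq u^\perp$. We work inside $E$ and put
\[
H_r=\{x\in E:\langle x,u\rangle\leq r\}.
\]
The image $\nu$ of $\mu$ under $\langle\cdot,u\rangle$ is atomless, $\Phi_\nu(r)=\mu(H_r)$, and $r_0<0<r_1$ in the notation of Section~\ref{s:one}.

Let $F(\alpha)=(\alpha^s-1)/s$, with $F=\log$ for $s=0$. By \eqref{eq:sconcave}, $F\circ\Phi_\nu$ is concave on $(r_0,r_1)$. Since $\int_0^1F=-1/(1+s)$, Lemma~\ref{l:jensen} gives
\[
\mu(H^-)\geq F^{-1}\left(-\frac1{1+s}\right)=(1+s)^{-1/s}.
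\]

Equality holds exactly when $F\circ\Phi_\nu$ is affine on $(r_0,r_1)$. This function increases to $0$ at $r_1$, so it is affine exactly when $r_1<\infty$ and $F(\Phi_\nu(r))=c(r-r_1)$ for some $c>0$. In that case $(r_0,r_1]=J$, because $\Phi_\nu$ tends to $0$ at $r_0$. Hence equality in \eqref{eq:grunbaum} is equivalent to the existence of $c>0$ and $r_1\in\R$ such that, for all $r\in J$,
\begin{equation}\label{eq:profile}
\mu(H_r)=
\begin{cases}
\ell(r)^{1/s}, & s\neq0,\\
e^{c(r-r_1)}, & s=0.
\end{cases}
\end{equation}

\subsection{Equality characterization: the choice of density}

We shall evaluate $\psi$ on a boundary hyperplane, so we recall the standard choice of its boundary values.

The density $\psi$ is bounded. To see this, we may decrease $p$ and assume $-1/d<p<0$. Suppose that $\psi\geq\delta>0$ on a ball $D$ and that $\psi(x)>\delta$. With $\varepsilon=(\psi(x)/\delta)^p$, we have $\psi\geq2^{1/p}\psi(x)$ on $(1-\varepsilon)x+\varepsilon D$. Integrating over this ball bounds $\psi(x)^{1+dp}$ independently of $x$.

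We replace $\psi$ by its upper semi-continuous envelope. This preserves $p$-concavity and changes $\psi$ only on the boundary of the support. An upper semi-continuous $p$-concave function $f$ with positive integral satisfies
\begin{equation}\label{eq:boundary}
f(x)=\lim_{\varepsilon\downarrow0}f((1-\varepsilon)x+\varepsilon y)\qquad\text{for }x\in E,\ y\in\operatorname{int}\{f>0\}.
\end{equation}
Indeed, semi-continuity bounds the upper limit by $f(x)$, and if $f(x)>0$, then $p$-concavity bounds the lower limit from below by $f(x)$. Consequently, \emph{two such functions that agree almost everywhere agree everywhere}. Their supports have the same interior, they agree there by continuity, and they agree on its boundary by \eqref{eq:boundary}.

\subsection{Equality characterization: all $s>-1$}

It remains to show that \eqref{eq:density} and \eqref{eq:profile} are equivalent.

\begin{proof}[Proof that \eqref{eq:density} implies \eqref{eq:profile}]
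Integrate \eqref{eq:density} in $z$. The density of $\nu$ vanishes off $J$. On $J$ it is proportional to $\ell(r)^{1/p+d-1}=\ell(r)^{1/s-1}$, or to $e^{c(r-r_1)}$ if $s=0$. It is thus proportional to the derivative of the right-hand side of \eqref{eq:profile}. Both functions have integral $1$ over $J$, so they coincide.
\end{proof}

\begin{proof}[Proof that \eqref{eq:profile} implies \eqref{eq:density}]
Let $r_0<\rho<r<r_1$ and write $r=(1-\lambda)\rho+\lambda r_1$. By \eqref{eq:profile}, Proposition~\ref{p:homothety} applies to $A=H_\rho$, $B=H_{r_1}$ and $C=H_r$. Here $\mu_B=\mu$ and $m=\ell(r)$. Its first conclusion shows that the vector
\[
b=\frac{g_{H_r}-g_\mu}{r-r_1}-sc\,g_\mu
\]
does not depend on $r\in(r_0,r_1)$. Its second conclusion says that $\mu_{H_r}$ is the image of $\mu$ under
\[
T_r(x)=g_{H_r}+\ell(r)(x-g_\mu)=\ell(r)x+(r-r_1)b.
\]

The suprema of $\langle\cdot,u\rangle$ on the supports of $\mu$ and $\mu_{H_r}$ are $r_1$ and $r$. Hence $\ell(r)r_1+(r-r_1)\langle b,u\rangle=r$, which means that $\langle b,u\rangle=\ell(0)$. Since $\ell(0)\neq0$, we may set $v=b/\ell(0)$. Then $\langle v,u\rangle=1$, and
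\[
T_r(z+r_1v)=\ell(r)z+rv\qquad\text{for }z\in E\cap u^\perp.
\]

By a change of variables,
\[
(\psi\chi_{H_r})(T_rx)=\mu(H_r)\,\ell(r)^{-d}\,\psi(x)=\mu(H_r)^{1-ds}\,\psi(x)
\]
for almost every $x\in E$. Both sides are upper semi-continuous and $p$-concave, so the identity holds for every $x\in E$. Taking $x=z+r_1v$ and defining the $p$-concave function $w(z)=\psi(z+r_1v)$, we obtain
\[
\psi(\ell(r)z+rv)=\mu(H_r)^{1-ds}\,w(z)\qquad\text{for all }z\in E\cap u^\perp,\ r\in J,
\]
the case $r=r_1$ being the definition of $w$. By \eqref{eq:profile}, the factor $\mu(H_r)^{1-ds}$ equals $\ell(r)^{1/p}$ if $s\neq0$ and $e^{c(r-r_1)}$ if $s=0$. As $\nu(J)=1$, this is \eqref{eq:density}, and Theorem~\ref{t:main} is proved.
\end{proof}

\begin{rem}\label{r:apex}
For $s>0$, the statement in \cite{FLLMT} also describes an extremal density at the level $r=r_0$. If $s=1/d$, then $p=\infty$, so $\psi$ is constant on its support and $w$ is a multiple of the characteristic function of a $(d-1)$-dimensional convex set. If $0<s<1/d$, then $\psi(z+rv)\leq\ell(r)^{1/p}\sup\psi$ for $r\in J$, and \eqref{eq:boundary} gives $\psi(z+r_0v)=0$ for every $z$.
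\end{rem}

\section{The Gaussian case}\label{s:gauss}

Ehrhard's inequality \cite{Ehr} asserts that, for $\lambda\in(0,1)$ and closed convex sets $A,B\subseteq\R^n$ of positive Gaussian measure,
\[
\Phi^{-1}\big(\gamma_n((1-\lambda)A+\lambda B)\big)\geq(1-\lambda)\Phi^{-1}(\gamma_n(A))+\lambda\Phi^{-1}(\gamma_n(B)).
\]
The last step of the proof below is the Neyman--Pearson argument, familiar from Gaussian shift inequalities; see \cite{KL}.

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
We may assume that $K$ is closed. Put $K_r=\{x\in K:\langle x,u\rangle\leq r\}$, and let $\nu$ be the image under $\langle\cdot,u\rangle$ of the restriction of $\gamma_n$ to $K$. By Ehrhard's inequality, Lemma~\ref{l:jensen} applies to $\nu$ with $F=\Phi^{-1}$. Since $\int_0^t\Phi^{-1}=-I_\gamma(t)$, it gives the stated inequality. Equality holds exactly when, for some $c>0$ and $k\in\R$,
\begin{equation}\label{eq:gaussprofile}
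\gamma_n(K_r)=\Phi(cr+k)\qquad\text{for }r\in(r_0,r_1).
\end{equation}
This is true for $\R^n$ and for half-spaces with outer normal $u$.

Conversely, assume \eqref{eq:gaussprofile}. The left-hand side tends to $0$ at $r_0$, so $r_0=-\infty$. For $r<\min\{0,r_1\}$, let $x_r$ be the point of $K_r$ nearest to the origin. Then $K_r$ lies in the half-space $\{x:\langle x,x_r\rangle\geq|x_r|^2\}$, whose measure is $\Phi(-|x_r|)$. Hence $|x_r|\leq c|r|-k$. Along some sequence $r\to-\infty$, the vectors $x_r/|r|$ therefore converge to a vector $y$ with
\[
|y|\leq c\quad\text{and}\quad\langle y,u\rangle\leq-1.
\]
For $x\in K$, the point $x+y$ is the limit of the points $(1-1/|r|)x+x_r/|r|\in K$. Thus $K+y\subseteq K$.

Now fix any $r<r_1$, and put $h=cr+k$ and $S=\{x:\langle x,y\rangle\geq-h|y|\}$. Then $\gamma_n(S)=\gamma_n(K_r)$. Since $K_r+y\subseteq K_{r-1}$,
\[
\gamma_n(K_r+y)\leq\Phi(h-c)\leq\Phi(h-|y|)=\gamma_n(S+y).
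\]
Using the identity $\gamma_n(D+y)=e^{-|y|^2/2}\int_De^{-\langle x,y\rangle}\,d\gamma_n(x)$, we deduce that
\[
\int(\chi_{K_r}-\chi_S)(x)\,\big(e^{-\langle x,y\rangle}-e^{h|y|}\big)\,d\gamma_n(x)\leq0.
\]
The integrand is non-negative, and its second factor vanishes only on $\partial S$. So the closed convex sets $K_r$ and $S$ differ by a null set, and hence are equal. A half-space contained in $\{x:\langle x,u\rangle\leq r\}$ has outer normal $u$. Since $K$ is the closure of the increasing union of the sets $K_r$, $r<r_1$, it is either $\R^n$ or a half-space with outer normal $u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bor} C.~Borell, \emph{Convex set functions in $d$-space}, Period. Math. Hungar. 6 (1975), 111--136.

\bibitem{BOS} V.-E.~Brunel, S.~Ohta and J.~Serres, \emph{A generalization of Gr\"unbaum's inequality in $\mathrm{RCD}(0,N)$-spaces}, arXiv:2408.15030.

\bibitem{BF} D.~Bucur and I.~Fragal\`a, \emph{Lower bounds for the Pr\'ekopa--Leindler deficit by some distances modulo translations}, J. Convex Anal. 21 (2014), 289--305.

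\bibitem{CW} H.~Cram\'er and H.~Wold, \emph{Some theorems on distribution functions}, J. London Math. Soc. 11 (1936), 290--294.

\bibitem{Dub} S.~Dubuc, \emph{Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales}, Ann. Inst. Fourier 27 (1977), 135--165.

\bibitem{Ehr} A.~Ehrhard, \emph{Sym\'etrisation dans l'espace de Gauss}, Math. Scand. 53 (1983), 281--301.

\bibitem{FLLMT} M.~Fradelizi, D.~Langharst, J.~Liu, F.~Mar\'in Sola and S.~Tang, \emph{Gr\"unbaum's inequality for Gaussian and convex probability measures}, arXiv:2507.06759.

\bibitem{Gru} B.~Gr\"unbaum, \emph{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific J. Math. 10 (1960), 1257--1261.

\bibitem{Kla} D.~A.~Klain, \emph{On the equality conditions of the Brunn--Minkowski theorem}, Proc. Amer. Math. Soc. 139 (2011), 3719--3726.

\bibitem{KL} J.~Kuelbs and W.~V.~Li, \emph{Some shift inequalities for Gaussian measures}, in: High Dimensional Probability, Progr. Probab. 43, Birkh\"auser, 1998, 233--243.

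\bibitem{LV} L.~Lov\'asz and S.~Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms 30 (2007), 307--358.

\bibitem{MaR} J.~M.~Machado and J.~P.~G.~Ramos, \emph{A height transportation approach to the quantitative Pr\'ekopa--Leindler inequality}, arXiv:2611.03295.

\bibitem{Mal} F.~M.~Malyshev, \emph{Proof of the Brunn--Minkowski theorem by Brunn cuts}, Mat. Zametki 111 (2022), 80--92.

\bibitem{MR} E.~Milman and L.~Rotem, \emph{Complemented Brunn--Minkowski inequalities and isoperimetry for homogeneous and non-homogeneous measures}, Adv. Math. 262 (2014), 867--908; numbering as in arXiv:1308.5695.

\bibitem{MSZ} S.~Myroshnychenko, M.~Stephen and N.~Zhang, \emph{Gr\"unbaum's inequality for sections}, J. Funct. Anal. 275 (2018), 2516--2537.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.

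\end{thebibliography}

\end{document}
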